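# Blind Estimation of Eigenvector Centrality without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter that is not low-pass can give the leading eigenvector of a network nearly the same gain as many other eigenvectors. The eigenvector centrality then lies in the bulk of the spectrum of the signal covariance. With $n$ nodes, $m$ Gaussian signals and evenly spread gains, every sample eigenvector is asymptotically orthogonal to the centrality when $m=o(n^2)$. We show that a delocalized centrality can nevertheless be estimated as soon as $m\gg n$. Our algorithm uses positivity to select a band of the sample spectrum, and then passes the constant signal through that band. Its error bound involves no eigengap and no condition number. For every prescribed list of gains, it is minimax optimal over a class of delocalized weighted graphs, up to an absolute constant and an exponentially small term. We also determine minimax rates over unweighted graphs, where evenly spread gains give squared error of order $\sqrt{n/m}$.

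## I. Introduction

Centrality measures describe the importance of the agents in a network, but computing them requires the edges, which are often unobserved. Blind inference methods work instead with signals on the nodes. If these signals are white noise passed through a graph filter, then the eigenvector centrality $u$ is an eigenvector of their covariance. Roddenberry and Segarra [1] observed that it can be recognized by its signs, even when the filter is not low-pass. They select the sample eigenvector closest to the cone of same-signed vectors. Their sampling requirement is proportional to $1/(\delta^2u_{\min}^2)$, where $\delta$ is the eigengap of the covariance at $u$.

For a motivating example, let each agent report the sum of its neighbors' inputs minus $\tau$ times its own. The filter $A-\tau I$ gives the leading eigenvalue $\lambda_1$ the same gain as the frequency $2\tau-\lambda_1$. If that frequency falls where the graph's eigenvalues are spaced about $1/n$ apart, then $\delta=O(1/n)$. This can happen however well $\lambda_1$ is separated in the graph itself. Sampling noise then spreads $u$ over many sample eigenvectors, and there is no correct one to select. We therefore ask: *Can the positivity of the centrality take the place of the eigengap, and how many signals does this require?*

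**Related work.** Blind centrality estimation with low-pass filters is studied in [2], [3], [4]. Zhang, He and Wai [5] use the sign pattern to test whether a filter is low-pass. Their bound depends on the distance of the other eigenvectors from the cone, and assumes that all eigengaps are bounded below. Like [1], these works rely on spectral separation.

Without a sign constraint, small gaps are a real obstacle. Let $d_j$ be the relative separation between the target eigenvalue and the $j$th one, defined in Section II. Wahl [6, Theorem 1] proves that the minimax squared error for the target eigenprojector is at least a constant times

$$\max_{J\ni 1}\ \sum_{j\in J\setminus\{1\}}\min\Big\{\frac1{|J|},\frac1{md_j^2}\Big\}.\tag{1}$$

For evenly spread eigenvalues, this stays bounded away from zero when $m=O(n^2)$. We show that, for a class of delocalized centralities, only the term $J=[n]$ remains, and that it is attained. Relative gaps also govern the perturbation bounds in [7].

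Nonnegativity and related priors are known to help in estimating a leading spike [8], [9], [10]. Shrinkage toward the constant vector or other reference directions does so as well [11], [12]. The idea of combining many sample eigenvectors appears in [9]. These works concern spiked models, whereas our target has an unknown position in an arbitrary spectrum. Our score is a penalized form of Anderson's statistic for testing a prescribed eigenvector [13], and our last step is a regularized inverse iteration. The spreading of bulk eigenvectors under noise is familiar in random matrix theory [14].

**Contributions.** We make three contributions:

1. We give a polynomial-time algorithm with a gap-free error bound for every connected graph and every invertible filter (Theorem 1).
2. We prove matching minimax lower bounds, for every list of gains on weighted graphs (Theorem 2) and for power-law classes on unweighted graphs (Theorem 3).
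3. We show that every eigenvector selection rule can require polynomially more signals than our algorithm (Theorem 4 and Section V).

## II. Preliminaries

Unmarked norms are Euclidean or operator norms. The letters $c$ and $K$ denote positive absolute constants, which we do not optimize.

### A. Graphs and eigenvector centrality

All graphs are undirected and connected, with $n\ge2$ nodes. A *weighted* graph has a symmetric nonnegative adjacency matrix $A$, with loops allowed. It is *simple* if $A$ has entries in $\{0,1\}$ and zero diagonal. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_j$. The eigenvector centrality is $u=v_1$, taken with positive entries.

Put $\kappa=\|u\|_1=\langle \mathbf 1,u\rangle$, and expand the constant signal as

$$\mathbf 1/\kappa=u+a,\qquad a=\sum_{j\ge2}a_jv_j.\tag{2}$$

Let $q=\lceil\kappa^2/8\rceil$, and let $u_{(q)}$ be the $q$th smallest entry of $u$. We measure localization by

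$$\rho=\max\Big\{1,\frac1{\kappa\,u_{(q)}}\Big\}.$$

Since $\kappa\ge(n-q+1)u_{(q)}\ge 7nu_{(q)}/8$ and $\kappa u_{\min}\le1\le\kappa u_{\max}$, we have

$$\sum_{j\ge2}\Big(a_j^2+\frac1n\Big)\le\frac n{\kappa^2}\le2\rho,\qquad \rho\le\frac1{\kappa u_{\min}}\le\frac{u_{\max}}{u_{\min}}.\tag{3}$$

The parameter $\rho$ tolerates peripheral nodes. On a path, for example, it is bounded although $u_{\min}\asymp n^{-3/2}$.

### B. Graph signals and graph filters

A graph filter is a polynomial $\mathcal H(A)$. Its *gains* are $\sigma_j=\mathcal H(\lambda_j)^2$, which we assume positive. By interpolation, any assignment of positive gains to the distinct eigenvalues comes from a filter. We compare gains through the relative separation

$$d(s,t)=\frac{|s-t|}{\sqrt{st}}=2\sinh\frac{|\log(s/t)|}2,\qquad d_j=d(\sigma_j,\sigma_1).$$

We always have $d(s,t)\ge|\log(s/t)|$. When $|\log(s/t)|\le1$, we also have $d(s,t)\le1.05\,|\log(s/t)|$. The addition formula for $\sinh$ gives

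$$d(r,t)^2\le2d(r,s)^2+2d(s,t)^2+d(r,s)^2d(s,t)^2,\tag{4}$$

and in particular

$$d(r,t)^2\le3d(r,s)^2+2d(s,t)^2\qquad\text{if } d(s,t)\le1.\tag{5}$$

### C. Blind network inference

We observe

$$y^{(\ell)}=\mathcal H(A)w^{(\ell)},\qquad \ell=1,\dots,m,\tag{6}$$

where $m>n$ and the $w^{(\ell)}$ are independent standard Gaussian vectors. The population and sample covariances are

$$C=\sum_j\sigma_jv_jv_j^\top,\qquad \widehat C=\frac1m\sum_\ell y^{(\ell)}(y^{(\ell)})^\top.$$

## III. Problem Statement and Algorithm

**Problem 1.** From the signals (6), with the graph and filter unknown and with no lower bound on $\min_{j\ge2}d_j$, find an estimate $\hat u$ with small risk $\mathbb E\|\hat u-u\|^2$.

Set the noise level $\epsilon=\sqrt{n/m}$ and the bandwidth $\omega=100\epsilon$. For a center $s>0$, define

$$\psi_s(t)=1+\frac{d(t,s)^2}{\omega^2},\qquad \phi_s(t)=\frac1{\psi_s(t)}.$$

Thus $\psi_s(\widehat C)=I+\omega^{-2}(\widehat C/s+s\widehat C^{-1}-2I)$. Its inverse $\phi_s(\widehat C)$ is a band-pass filter on the sample spectrum.

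> **Algorithm 1: Band selection**
>
> **Input:** the signals $\{y^{(\ell)}\}_{\ell=1}^m$.
> 1. Compute $\widehat C$ and its eigenvalues.
> 2. Give each eigenvalue $s$ the score $\min\{x^\top\psi_s(\widehat C)x:\ x\ge0,\ \mathbf 1^\top x=1\}$.
> 3. Let $\hat s$ be an eigenvalue of least score.
> 4. Compute $f=\phi_{\hat s}(\widehat C)\mathbf 1$.
>
> **Output:** $\hat u=|f|/\|f\|$, with the absolute value taken entrywise.

Step 2 consists of $n$ convex quadratic programs. Positivity enters twice. First, a spread-out nonnegative vector must overlap with $u$, so only bands near $\sigma_1$ can have a low score. Second, the coefficient of $u$ in the constant signal is $\|u\|_1$, with no cancellation. This lets $u$ dominate the output even when the band contains many other eigenvectors.

## IV. Theoretical Results

The role of the eigengap will be played by

$$\mathcal R=\sum_{j\ge2}\Big(a_j^2+\frac1n\Big)\min\Big\{1,\frac{\epsilon^2}{d_j^2}\Big\},\qquad \mathcal R_0=\sum_{j\ge2}\min\Big\{\frac1n,\frac1{md_j^2}\Big\}\le\mathcal R,$$

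with the convention $1/0=\infty$. We first prove three propositions about $\widehat C$, each assuming $\omega\le1$.

**Proposition 1.** Let $E=C^{-1/2}\widehat CC^{-1/2}-I$. The event $\Omega=\{\|E\|\le4.1\epsilon\}$ has probability at least $1-2e^{-n/2}$. On $\Omega$,

$$e^{-5\epsilon}C\preceq\widehat C\preceq e^{5\epsilon}C.$$

*Proof.* With probability at least $1-2e^{-z^2/2}$, the singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt n+z$ of $\sqrt m$ [15, Corollary 5.35]. Take $z=\sqrt n$ and use $\epsilon\le1/100$. ∎

Individual eigenvectors may be unstable, but bands of width $\omega$ are stable.

**Proposition 2.** On $\Omega$, for all $s>0$,

$$\tfrac45\psi_s(C)\preceq\psi_s(\widehat C)\preceq\tfrac54\psi_s(C).$$

*Proof.* Let $M=(C/s)^{1/2}$ and $D=M-M^{-1}$. Since $(sC)^{-1/2}(\widehat C-sI)=D+EM$, for every $x$ we have

$$\omega^2x^\top\psi_s(C)x=\omega^2\|x\|^2+\|Dx\|^2=:N^2,$$

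$$\omega^2x^\top\psi_s(\widehat C)x=\omega^2\|x\|^2+\|(I+E)^{-1/2}(Dx+EMx)\|^2.$$

The scalar inequality $r\le1+|r-1/r|$ gives $\|Mx\|\le\|x\|+\|Dx\|$. As $\|E\|\le\omega/20$, it follows that $\|EMx\|\le\sqrt2N/20$. The second quadratic form therefore lies between $e^{-0.05}(1-\sqrt2/20)^2N^2$ and $e^{0.05}(1+\sqrt2/20)^2N^2$. ∎

Next, every band-pass filter acts on $u$ almost as a scalar.

**Proposition 3.** There is a random variable $V\ge0$ with $\mathbb EV=25\mathcal R_0$ and the following property. On $\Omega$, there is $t>0$ such that $d(t,\sigma_1)\le\omega/9$ and

$$\|\phi_s(\widehat C)u-\phi_s(t)u\|^2\le V\qquad\text{for all }s>0.$$

*Proof.* Let $Y$ be the matrix with rows $(y^{(\ell)})^\top$, and let $P=I-uu^\top$. Take a singular value decomposition

$$YP/\sqrt m=\sum_{j\ge2}\sqrt{\mu_j}\,p_j\tilde v_j^\top,$$

indexed so that the $\mu_j$ are ordered in the same way as the $\sigma_j$. The vector $Yu$ is independent of $YP$. Hence the variables $g_j=\langle p_j,Yu\rangle/\sqrt{\sigma_1}$ are independent standard Gaussians. Moreover,

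$$\tilde v_i^\top\widehat C\tilde v_j=\mu_j\delta_{ij},\qquad b_j:=\tilde v_j^\top\widehat Cu=\sqrt{\sigma_1\mu_j/m}\;g_j.$$

Set $V=25\sum_{j\ge2}g_j^2\min\{1/n,1/(md_j^2)\}$, and work on $\Omega$.

*An approximate eigenvalue.* Let $C'=\sigma_1uu^\top+P\widehat CP$. Proposition 1 and the Courant–Fischer theorem give

$$|\log(\mu_j/\sigma_j)|\le5\epsilon,\qquad e^{-10\epsilon}C'\preceq\widehat C\preceq e^{10\epsilon}C'.$$

Let $J=\{j\ge2:d_j>\omega\}$, and compress both matrices to the span of $u$ and $\{\tilde v_j\}_{j\in J}$. The compression of $C'$ has the eigenvalue $\sigma_1$. So the compression of $\widehat C$ has an eigenvalue $t$ with $|\log(t/\sigma_1)|\le10\epsilon$, which implies $d(t,\sigma_1)\le\omega/9$.

For $j\in J$, the number $t'=t\sigma_j/\mu_j$ satisfies $d(\sigma_j,t')=d(\mu_j,t)$ and $d(t',\sigma_1)\le\omega/6$. By (5), $d_j^2\le3d(\mu_j,t)^2+d_j^2/18$. Thus $d(\mu_j,t)\ge d_j/2>0$.

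*An approximate eigenvector.* Since $t\ne\mu_j$ for $j\in J$, the corresponding eigenvector of the compression can be written as

$$z=u+\sum_{j\in J}\frac{b_j}{t-\mu_j}\tilde v_j.$$

It satisfies

$$\|z-u\|^2=\frac{\sigma_1}t\sum_{j\in J}\frac{g_j^2}{m\,d(\mu_j,t)^2}\le5\sum_{j\in J}\frac{g_j^2}{md_j^2}.$$

Its residual is $(\widehat C-tI)z=\sum_{j\ge2,\,j\notin J}b_j\tilde v_j$. Using $\widehat C^{-1}\preceq e^{10\epsilon}C'^{-1}$, we get

$$\|d(\widehat C,t)z\|^2=\frac1t\big\|\widehat C^{-1/2}(\widehat C-tI)z\big\|^2\le2\sum_{j\ge2,\,j\notin J}\frac{g_j^2}m.$$

The minimum in the definition of $V$ equals $1/(md_j^2)$ for $j\in J$, and is at least $1/(m\omega^2)$ otherwise. Therefore

$$\|z-u\|^2+\omega^{-2}\|d(\widehat C,t)z\|^2\le V/5.\tag{7}$$

*Applying the filter.* Write $d=d(r,s)$. The derivative of $d^2$ with respect to $\log r$ has absolute value $d\sqrt{4+d^2}\le2d+d^2$. Hence

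$$\Big|\frac{\partial\phi_s(r)}{\partial\log r}\Big|\le\frac{(2d+d^2)/\omega^2}{(1+d^2/\omega^2)^2}\le\frac1\omega+\frac14\le\frac2\omega.$$

It follows that $|\phi_s(r)-\phi_s(t)|\le\min\{1,2d(r,t)/\omega\}$ for all $r,s>0$. Splitting $u=(u-z)+z$ and using (7) with Cauchy–Schwarz, we obtain

$$\|(\phi_s(\widehat C)-\phi_s(t)I)u\|\le\|z-u\|+2\omega^{-1}\|d(\widehat C,t)z\|\le\sqrt V.\qquad∎$$

### A. Eigenvector centrality estimation guarantees

**Theorem 1 (Estimation without an eigengap).** For every connected graph and every filter with positive gains, if $m\ge(300\rho)^2n$, then Algorithm 1 satisfies

$$\mathbb E\|\hat u-u\|^2\le K\rho^2\mathcal R+4e^{-n/2}.$$

The factor $\rho^2$ can be omitted whenever

$$\sum_{j\ge2:\ d_j\le6\rho\omega}a_j^2\le\frac1{16}.\tag{8}$$

*Proof.* Both $u$ and $\hat u$ are nonnegative unit vectors, so the loss is at most $2$. If (8) fails, then $\mathcal R\ge(600\rho)^{-2}/16$, and the first claim is trivial for large $K$. Put

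$$B=\sum_{j\ge2}a_j^2\phi_{\sigma_1}(\sigma_j)\le10^4\mathcal R.$$

If $B>1/96$, both claims are likewise trivial. We thus assume (8) and $B\le1/96$, and work on $\Omega$. The hypothesis on $m$ says that $3\rho\omega\le1$.

*Step 1: positivity locates the band.* By Proposition 1, some sample eigenvalue $s_0$ satisfies $|\log(s_0/\sigma_1)|\le5\epsilon$. Let $x$ be $\kappa$ times the minimizer in the score of $\hat s$. Since $u/\kappa$ is feasible for the score of $s_0$, Proposition 2 gives

$$x^\top\psi_{\hat s}(C)x\le\tfrac54x^\top\psi_{\hat s}(\widehat C)x\le\tfrac54u^\top\psi_{s_0}(\widehat C)u\le\tfrac{25}{16}\psi_{s_0}(\sigma_1)\le2.\tag{9}$$

In particular,

$$\|x\|^2\le2,\qquad \psi_{\hat s}(\sigma_1)\langle x,u\rangle^2\le2.\tag{10}$$

The entries of $x$ are nonnegative and sum to $\kappa$. The $q-1$ least central nodes carry at most $\sqrt{2(q-1)}\le\kappa/2$ of this sum. Hence $\langle x,u\rangle\ge\kappa u_{(q)}/2\ge1/(2\rho)$. By (10),

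$$d_*:=d(\hat s,\sigma_1)\le3\rho\omega\le1.$$

*Step 2: the location improves.* If $d_j>6\rho\omega$, then $d_j\ge2d_*$, and (5) gives $d(\sigma_j,\hat s)^2\ge d_j^2/6$. For these $j$ we thus have $\phi_{\hat s}(\sigma_j)\le6\phi_{\sigma_1}(\sigma_j)$. By Cauchy–Schwarz, (8) and (9),

$$\langle x,a\rangle^2\le2\,a^\top\phi_{\hat s}(C)a\le2\big(\tfrac1{16}+6B\big)\le\tfrac14.$$

By (2), $\langle x,u\rangle+\langle x,a\rangle=1$, so $\langle x,u\rangle\ge1/2$. Now (10) yields $d_*^2\le7\omega^2$.

*Step 3: the output is accurate.* Let $t$ be as in Proposition 3. Two further applications of (5) give

$$\phi_{\hat s}(t)\ge\tfrac1{16},\qquad \phi_{\hat s}(\sigma_j)\le15\,\phi_{\sigma_1}(\sigma_j)\quad\text{for all }j.$$

Since $0<\phi_{\hat s}\le1$ and inversion reverses the semidefinite order, Proposition 2 shows that

$$\|\phi_{\hat s}(\widehat C)a\|^2\le a^\top\phi_{\hat s}(\widehat C)a\le\tfrac54a^\top\phi_{\hat s}(C)a\le19B.$$

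Together with (2) and Proposition 3, this gives

$$\|f/\kappa-\phi_{\hat s}(t)u\|\le\sqrt V+\sqrt{19B}.$$

For any $\gamma>0$ we have $\big\|f/\|f\|-u\big\|\le2\|f-\gamma u\|/\gamma$. Taking entrywise absolute values cannot increase the distance to $u$. Thus $\|\hat u-u\|\le32(\sqrt V+\sqrt{19B})$ on $\Omega$. Square and take expectations. The complement of $\Omega$ contributes at most $4e^{-n/2}$. ∎

An eigenvector whose gain equals $\sigma_1$ exactly adds only $a_j^2+1/n$ to $\mathcal R$. The bound depends on the total weight of the eigenvectors with gains near $\sigma_1$, and the distance to the nearest one has no special role.

**Remark 1.** The theorem also helps when there is a gap. Suppose $\|C\|=1$ and the eigengap at $\sigma_1$ is $\delta$, so that $d_j\ge\delta$ for $j\geq 2$. If $m\gg n\rho^2/\delta^2$, then the sum in (8) is empty, and $\mathcal R\le2\rho\epsilon^2/\delta^2$ is small. The argument of [1] needs $\|\widehat C-C\|\lesssim\delta u_{\min}$. For well-conditioned Gaussian signals, that means $m\gtrsim n/(\delta^2u_{\min}^2)$. By (3), our threshold is smaller by a factor of at least $\|u\|_1^2$, which is of order $n$ when $\rho$ is bounded.

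### B. Optimality

Our lower bounds apply Assouad's method [16] to relabelings of one graph. They therefore hold even if the filter and the unlabeled graph are known. For a unit vector $h$, let $S_h=I-2hh^\top$ and

$$\mathcal K(h)=\sum_{l,l'}\langle h,v_l\rangle^2\langle h,v_{l'}\rangle^2\,d(\sigma_l,\sigma_{l'})^2.$$

**Proposition 4.** The Kullback–Leibler divergence between $N(0,S_hCS_h)$ and $N(0,C)$ is $\mathcal K(h)$.

Moreover, take disjoint pairs of nodes $\{i,i'\}$ and the corresponding vectors $h=(e_i-e_{i'})/\sqrt2$. Suppose that $m\mathcal K(h)\le1/2$ for each pair. Then every estimator has risk at least $\frac14\sum_h\langle h,u\rangle^2$ on some graph obtained by swapping a subset of the pairs.

*Proof.* The two covariances have equal determinants, so the divergence is

$$\tfrac12\big(\operatorname{tr}(C^{-1}S_hCS_h)-n\big)=2\big((h^\top Ch)(h^\top C^{-1}h)-1\big)=\mathcal K(h).$$

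Swapping a pair is the reflection $S_h$, and these reflections commute. Two relabelings that differ in one pair therefore have sample distributions at divergence $m\mathcal K(h)$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The $h$-coordinates of their centralities are $\pm\langle h,u\rangle$. Any estimator gets this sign wrong with average probability at least $1/4$, and then incurs squared error at least $\langle h,u\rangle^2$ in that coordinate. Average over all relabelings and sum over the orthonormal vectors $h$. ∎

**Theorem 2 (Minimax risk for every list of gains).** Fix any $\sigma_1,\dots,\sigma_n>0$. Let $\mathcal W$ consist of the pairs of a weighted graph and a filter that have these gains and satisfy $u_{\max}\le2u_{\min}$ and $a_j^2\le1/n$ for all $j\ge2$. If $m\ge600^2n$, then

$$c\,\mathcal R_0\le\inf_{\hat u}\sup_{\mathcal W}\mathbb E\|\hat u-u\|^2\le K\mathcal R_0+4e^{-n/2}.$$

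Algorithm 1 attains the upper bound without knowing the gains.

*Proof.* On $\mathcal W$ we have $\rho\le2$ and $\mathcal R\le2\mathcal R_0$, so Theorem 1 gives the upper bound.

*The graph.* Let $J$ contain the $\lfloor n/2\rfloor$ indices $j\ge2$ with the smallest $d_j$. Assign disjoint pairs of nodes to them, with vectors $h_j$ as in Proposition 4. Put $h_1=\mathbf 1/\sqrt n$, and complete these vectors to an orthonormal basis $h_1,\dots,h_n$. Define

$$\theta_j=\tfrac1{10}\min\Big\{\frac1n,\frac1{md_j^2}\Big\}^{1/2}\quad(j\in J),\qquad \theta_1=\Big(1-\sum_{j\in J}\theta_j^2\Big)^{1/2}\ge0.99,$$

and let $\theta_j=0$ otherwise. Set

$$u=\sum_j\theta_jh_j,\qquad v_j=h_j-\frac{\theta_j}{1+\theta_1}(h_1+u)\quad(j\ge2).$$

The reflection along $h_1+u$ maps $h_1,\dots,h_n$ to $-u,v_2,\dots,v_n$, so these vectors are orthonormal. Every entry of $u$ is within $1/(10\sqrt{2n})$ of $\theta_1/\sqrt n$, and $a_j=-\theta_j/\theta_1$.

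For small $\eta>0$, the matrix $A=uu^\top+\eta\sum_{j\ge2}v_jv_j^\top/j$ has positive entries and distinct eigenvalues. Some filter therefore gives it the prescribed gains. This pair and all its relabelings belong to $\mathcal W$.

*The divergences.* Fix $j\in J$, and let $\gamma_l=\langle h_j,v_l\rangle$. Then $\gamma_1=\theta_j$, $\gamma_j^2\le1$, and $\gamma_l^2\le\theta_j^2\theta_l^2$ for all other $l$. As $d_1=0$,

$$P_0:=\sum_{l\ne j}\gamma_l^2\le2\theta_j^2,\qquad P_1:=\sum_{l\ne j}\gamma_l^2d_l^2\le\theta_j^2\epsilon^2.$$

The terms of $\mathcal K(h_j)$ with $l=l'$ vanish. Applying (4) to the others, with $\sigma_1$ as the intermediate point, gives

$$\mathcal K(h_j)\le4d_j^2P_0+4P_1+2d_j^2P_1+4P_0P_1+P_1^2\le10\theta_j^2d_j^2+9\theta_j^2\epsilon^2\le\frac{19}{100m}.$$

By Proposition 4, the minimax risk is at least $\frac14\sum_{j\in J}\theta_j^2\ge\mathcal R_0/800$. ∎

For simple graphs, we describe the crowding of the gains around $\sigma_1$ by

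$$F(t)=\sum_{j\ge2:\ d_j\le t}\Big(a_j^2+\frac1n\Big),\qquad\text{so that}\qquad \mathcal R=2\epsilon^2\int_\epsilon^\infty\frac{F(t)}{t^3}\,dt.\tag{11}$$

**Theorem 3 (Minimax rates for simple graphs).** Fix $L\ge1$, $\rho_0\ge2$, and $\beta>0$ with $\beta\ne2$. Let $\mathcal M_\beta$ consist of the pairs of a simple graph and a filter with $\rho\le\rho_0$ and $F(t)\le Lt^\beta$ for all $t>0$. Put

$$r=(n/m)^{\min\{\beta,2\}/2}.$$

If $m\ge(300\rho_0)^2n$ and $r\ge40/n$, then

$$\inf_{\hat u}\sup_{\mathcal M_\beta}\mathbb E\|\hat u-u\|^2\asymp r,$$

with constants depending only on $L,\rho_0,\beta$. Algorithm 1 attains this rate without knowing these parameters.

*Proof.* By (3), $F(t)\le\min\{Lt^\beta,2\rho_0\}$. Then (11) gives $\mathcal R=O(r)$. Since $4e^{-n/2}\le40/n\le r$, the upper bound follows from Theorem 1.

*The graph.* Let $\Delta=\epsilon$ if $\beta<2$, and $\Delta=1$ if $\beta>2$. Put

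$$k=\lfloor n\Delta^\beta/20\rfloor\ge2,\qquad n_2=\lfloor n\epsilon/(5\Delta)\rfloor\in[1,n/5],\qquad n_1=n-n_2-2k\ge0.7n.$$

Take a clique $T_1\cup T_2$ with $|T_i|=n_i$, and an independent set $T_+\cup T_-$ with $|T_\pm|=k$. Join each node of $T_+$ to the whole clique, and each node of $T_-$ to all of $T_1$.

*The filter.* Let $W$ be the space of vectors that are constant on $T_1$ and constant on $T_2$. It has dimension $2k+2$, and $A=-I$ on $W^\perp$.

We claim that $-1$ is not an eigenvalue on $W$. Suppose $x\in W$ and $(A+I)x=0$. The rows in $T_\pm$ force $x$ to be constant on each of the four parts, with values $x_1,x_2,x_+,x_-$. The equations then read

$$n_1x_1+n_2x_2+kx_++kx_-=0,\qquad n_1x_1+n_2x_2+kx_+=0,$$

$$n_1x_1+n_2x_2+x_+=0,\qquad n_1x_1+x_-=0.$$

They give $x_-=0$, $x_1=0$, $x_+=0$ and $x_2=0$ in turn, proving the claim. We may therefore choose a filter with $d_j=\Delta$ on $W\cap u^\perp$ and $d_j=2^{1/\beta}$ on $W^\perp$.

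*Membership in $\mathcal M_\beta$.* By symmetry, $u$ takes values $\alpha_1,\alpha_2,\alpha_+,\alpha_-$ on the four parts. The clique has at least $0.9n$ nodes, so $0.9n\le\lambda_1+1\le n$.

The number $(\lambda_1+1)u_i$ is the sum of $u$ over the closed neighborhood of $i$. This neighborhood contains $T_1$, and it is the whole graph when $i\in T_1$. Hence $\frac23\alpha_1\le u_i\le\alpha_1$. It follows that $\rho\le3/2$ and $\frac23\le\sqrt n\,u_i\le\frac32$. Subtracting eigenvalue equations gives

$$\alpha_1-\alpha_2=\frac{k\alpha_-}{\lambda_1+1},\qquad \alpha_+-\alpha_-=\frac{n_2\alpha_2}{\lambda_1}\in\Big[\frac{2n_2}{3n^{3/2}},\frac{2n_2}{n^{3/2}}\Big].$$

Since $\kappa\|a\|$ is the distance from $\mathbf 1$ to the span of $u$,

$$\kappa^2\|a\|^2\le\|\mathbf 1-u/\alpha_1\|^2\le\frac{2k}9+\frac{n_2k^2}{(0.9n)^2}\le\frac k4.$$

As $\kappa^2\ge4n/9$, we get $\|a\|^2\le k/n$. Thus $F$ vanishes below $\Delta$, is at most $4k/n\le\Delta^\beta$ below $2^{1/\beta}$, and is at most $2$ everywhere. The pair lies in $\mathcal M_\beta$.

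*The lower bound.* Match $T_+$ with $T_-$. Each resulting vector $h$ lies in $W$, so

$$\mathcal K(h)\le2\langle h,u\rangle^2\Delta^2=(\alpha_+-\alpha_-)^2\Delta^2\le\frac4{25m}.$$

Proposition 4 gives risk at least $k(\alpha_+-\alpha_-)^2/8\ge c\,\Delta^{\beta-2}\epsilon^2=cr$. ∎

The rate changes at $\beta=2$. Above this value, the risk is $n/m$, as if there were a constant gap. Evenly spread gains correspond to $\beta=1$, where the risk is $\sqrt{n/m}$ throughout $n\lesssim m\lesssim n^3$.

### C. Limits of eigenvector selection

The next result applies to every selection rule, including one that knows $u$. Like [6], it uses rotation invariance.

**Theorem 4 (No sample eigenvector is a good estimate).** Let $\hat v_1,\dots,\hat v_n$ be the eigenvectors of the sample covariance, centered or not. For every graph, every filter and every $J\subseteq\{2,\dots,n\}$,

$$\mathbb E\max_i\langle\hat v_i,u\rangle^4\le\frac3{|J|+3}+\Big(\frac m8\sum_{j\in J}d_j^2\Big)^{1/2}.$$

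*Proof.* Obtain $C^\circ$ from $C$ by replacing $\sigma_j$ with $\sigma_1$ for $j\in J$. The two Kullback–Leibler divergences between the resulting sample distributions sum to $\frac m2\sum_Jd_j^2$. Applying Pinsker's inequality to the smaller one bounds the total variation distance by the square root in the statement. It therefore suffices to bound the mean of $\sum_i\langle\hat v_i,u\rangle^4\in[0,1]$ under $C^\circ$.

Let $W$ be the span of $u$ and $\{v_j\}_{j\in J}$, with dimension $k=|J|+1$ and projector $P_W$. Under $C^\circ$, the sample distribution is invariant under orthogonal maps of $W$, and the sample eigenvalues are almost surely distinct. We may thus replace $u$ by an independent uniform unit vector in $W$. The mean becomes

$$\frac3{k(k+2)}\,\mathbb E\sum_i\|P_W\hat v_i\|^4\le\frac3{k(k+2)}\,\mathbb E\sum_i\|P_W\hat v_i\|^2=\frac3{k+2}.\qquad∎$$

## V. Examples

We now evaluate these bounds analytically on several models.

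### A. Random and first-order graph filters

Band selection and eigenvector selection behave very differently for a typical filter.

**Corollary 1.** Consider any sequence of connected graphs with distinct eigenvalues and $\rho\le\rho_0$. Draw $\log\sigma_1,\dots,\log\sigma_n$ independently and uniformly from $[0,1]$.

1. If $m\ge(300\rho_0)^2n$, the risk of Algorithm 1, averaged over the filter, is $O(\sqrt{n/m}+e^{-n/2})$.
2. If $m=o(n^2)$, then $\max_i|\langle\hat v_i,u\rangle|\to0$ in probability.

*Proof.* For $j\ge2$ we have $\mathbb P(d_j\le t)\le2t$. By (3) and (11), $\mathbb EF(t)\le4\rho t$ and $\mathbb E\mathcal R\le8\rho\epsilon$. Theorem 1 gives the first claim.

For the second, choose $k\to\infty$ with $mk^3/n^2\to0$. Given $\sigma_1$, each $j\ge2$ independently satisfies $|\log(\sigma_j/\sigma_1)|\le2k/n$ with probability at least $2k/n$. So, with probability tending to one, at least $k$ indices have $d_j\le3k/n$. Apply Theorem 4 to $k$ of them. ∎

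The same upper bound covers the example in the introduction. Normalize $\lambda_1=1$ and take $\mathcal H(\lambda)=\lambda-\tau$, with $\tau$ uniform on $[0,1]$. Since $\sqrt{\sigma_1\sigma_j}\le2$,

$$d_j\ge(1-\lambda_2)\,\big|\tau-(1+\lambda_j)/2\big|\qquad(j\ge2).$$

As above, $\mathbb E\mathcal R\le8\rho\epsilon/(1-\lambda_2)$. A spectral gap in the graph therefore suffices on average, even though the filter may destroy the gap in the covariance.

### B. Small eigengaps and localization

The ring lattice of degree four is the Watts–Strogatz graph with no rewiring. The experiments of [1] find selection difficult on this graph despite its constant centrality. Its eigenvalues are $\lambda=2\cos\xi+2\cos2\xi$, for $\xi\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, and they satisfy $4-\lambda\asymp\xi^2$.

Take a fixed filter that is positive, with positive derivative, on $[-4,4]$. Then $d_j\asymp(j/n)^2$ for $j\ge2$. Applying Theorem 4 to a slowly growing number of the nearest gains shows that all sample eigenvectors are asymptotically orthogonal to $u$ when $m=o(n^4)$. On the other hand, $a=0$, $\rho=1$ and $F(t)=O(\sqrt t)$. For $m\ge300^2n$, Algorithm 1 therefore has risk $O((n/m)^{1/4}+e^{-n/2})$.

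Some dependence on localization is unavoidable. Let $n\geq 4$ be even, and let $e,e'$ be the normalized indicators of two halves of the nodes. For small $\alpha>0$, assign

- gain $1$ to $\cos\alpha\,e+\sin\alpha\,e'$,
- gain $2$ to $-\sin\alpha\,e+\cos\alpha\,e'$,
- gain $4$ to the orthogonal complement of these two vectors.

The resulting covariance $C$ and its reflection $S_eCS_e$ each have a positive eigenvector. Both therefore arise from weighted graphs, as in the proof of Theorem 2. Both have $\rho\asymp1/\alpha$ and $d_j\ge1/\sqrt2$ for $j\ge2$, yet their centralities are nearly orthogonal. By Proposition 4, the divergence between the sample distributions is $m\mathcal K(e)\le m\alpha^2$. Thus $m\gtrsim\rho^2$ signals are necessary even with a constant gap.

## VI. Discussion

We studied blind centrality estimation when the filter leaves no gap around the gain of the centrality. Positivity allows one to find the right spectral band and to extract the centrality from it, even when no sample eigenvector resembles the centrality. For evenly spread gains and bounded $\rho$, this lowers the sampling requirement from order at least $n^2$ to order $n$. The resulting error is minimax optimal over the classes in Theorems 2 and 3.

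Several questions remain open. With a constant gap, our bounds place the cost of localization between $\rho^2$ and $n\rho^2$ signals. We do not claim that $\mathcal R$ is optimal for every instance, in particular when a few $a_j$ are much larger than $1/\sqrt n$. The lower bound for an arbitrary list of gains uses weighted graphs with loops, and our result for simple graphs omits $\beta=2$. Finally, we have treated only Gaussian white excitations. Low-rank excitations, as in [4], would need a different analysis.
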